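# Critical sample sizes for optimal sampling in unbiased active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sampling schemes for unbiased active learning rest on an expansion of the generalisation error that was derived for a fixed number $p$ of parameters and for sampling probabilities chosen in advance. We prove a finite-sample version for self-concordant losses of a linear predictor. It allows a misspecified model, any pool size, and probabilities updated after every label. For pools with bounded leverage, curvature and residuals, we find the exact order of the sample size at which the expansion becomes valid. It is $p\log p$ for logistic regression, $p^{3/2}(\log p/p)^{1/(2\gamma)}$ for losses with growth of degree $\gamma>1$, and $p^{3/2}/\sqrt{\log p}$ for Poisson regression. Below these sizes the expansion can fail even under optimal sampling.

## 1 Introduction

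Consider a model with $p$ parameters that is to be fitted to $N$ instances, when only $t$ outcomes can be queried. An unbiased active learner draws instances with unequal probabilities and minimises an inverse probability weighted loss (Ganti and Gray, 2012). Imberg et al. (2020, Propositions 2 and 3) expanded the generalisation error and the prediction error of this learner to first order, and obtained sampling schemes by minimising the leading terms. Their expansions keep the dimension and the sampling probabilities fixed, and take asymptotic normality as an assumption. They do not say how many labels are needed, or whether the probabilities may be re-estimated along the way.

Related fixed-dimensional results are given by Bach (2007), Wang et al. (2018) and Zhang et al. (2021). Chaudhuri et al. (2015) and Fu and Ning (2026) prove finite-sample bounds for two-stage schemes in correctly specified models.

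The closest work on the role of the dimension concerns independent observations. The usual self-concordance argument needs a sample of order $p^2$ (Bach, 2010; Ostrovskii and Bach, 2021). Nearly linear sample sizes give the right order of the excess risk when the features have light tails in every direction and meet further conditions (Ostrovskii and Bach, 2021; Chardon et al., 2024). Lerasle and Roche (2026) treat Poisson regression with Gaussian features. Such tail conditions do not hold uniformly in $p$ even for a single factor with $p$ levels. The exponent $3/2$ that appears below is familiar from the likelihood ratio asymptotics of Portnoy (1988).

**Contributions** We prove both expansions of Imberg et al. (2020) with explicit remainders and under fully adaptive sampling, for the class of losses in A1 below. With a bound on leverage in place of tail conditions, we then determine the critical sample size $t_\gamma$ for the generalisation error, including its logarithmic factor.

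| Growth of the loss | Example | $t_\gamma$ |
|---|---|---|
| $\gamma=1$ | logistic regression | $p\log p$ |
| $1<\gamma<\infty$ | bounded second derivative ($\gamma=2$) | $p^{3/2}(\log p/p)^{1/(2\gamma)}$ |
| $\gamma=\infty$ | Poisson regression | $p^{3/2}/\sqrt{\log p}$ |

The expansion holds, with its exact leading constant, when $t/t_\gamma\to\infty$. It can fail when $t/t_\gamma\to0$.

Section 2 describes the learner. Section 3 contains the upper bounds and Section 4 the matching examples. Proofs are collected in the appendix.

## 2 Adaptive unequal probability sampling

Let the model matrix $X$ have rows $x_1^T,\dots,x_N^T$ and rank $p\ge2$. The outcomes $y_i$ are fixed, and all randomness comes from the sampling. Instance $i$ has loss $f_i(x_i^T\theta)$, where $f_i$ depends on $y_i$. The total loss is $\ell_0(\theta)=\sum_if_i(x_i^T\theta)$, and we assume it has a minimiser $\theta_0$.

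In iteration $s$ an index $I_s$ is drawn from a distribution $\pi_s$, which may depend on everything observed so far. With
$$W_{s,i}=\frac{1\{I_s=i\}}{\pi_{s,i}},\qquad w_i=\frac1t\sum_{s=1}^tW_{s,i},$$
the estimator $\hat\theta_t$ minimises $\sum_iw_if_i(x_i^T\theta)$. Its excess loss is $\mathcal E_t=\ell_0(\hat\theta_t)-\ell_0(\theta_0)$.

Write $\eta_i=x_i^T\theta_0$, $r_i=-f_i'(\eta_i)$, $v_i=f_i''(\eta_i)$ and
$$H=\sum_iv_ix_ix_i^T,\qquad g_{ij}=x_i^TH^{-1}x_j,\qquad h_{ii}=v_ig_{ii},\qquad c_i=r_i^2g_{ii}.$$
Thus $r_i$ is a residual and $h_{ii}$ a leverage score. The first-order approximations of $x_j^T(\hat\theta_t-\theta_0)$ and of $\mathcal E_t$ are
$$u_j=\sum_ig_{ji}r_iw_i,\qquad Q_t=\frac12\sum_jv_ju_j^2 .$$
Since $\sum_ir_ix_i=0$, the vector $u$ is a sum of martingale differences. Hence
$$A_t:=\mathrm E\,Q_t=\frac1{2t^2}\sum_{s=1}^t\sum_{i=1}^N\mathrm E\frac{c_i}{\pi_{s,i}}\ \ge\ \frac1{2t}\Big(\sum_i\sqrt{c_i}\Big)^2. \tag{1}$$
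For fixed probabilities, $A_t$ is the leading term of Imberg et al. (2020), and equality holds for their scheme $\pi_{s,i}\propto\sqrt{c_i}$.

Their practical scheme uses the leverage scores $h_{ii}(\theta)$ at the current estimate. Algorithm 1 adds a uniform component of size $\alpha\in(0,1)$ and a safeguard. Some safeguard is needed for results in expectation, since in logistic regression $\hat\theta_t$ fails to exist with positive probability.

**Algorithm 1** Safeguarded leverage sampling

Put $\bar\theta_0=0$ and $\pi_i(\theta)=(1-\alpha)\sqrt{h_{ii}(\theta)}\big/\sum_j\sqrt{h_{jj}(\theta)}+\alpha/N$. For $s=1,2,\dots$:

1. Draw $I_s$ from $\pi(\bar\theta_{s-1})$ and query its outcome.
2. If $\hat\theta_s$ exists uniquely and $\max_i|x_i^T\hat\theta_s|\le s^3$, put $\bar\theta_s=\hat\theta_s$. Otherwise put $\bar\theta_s=0$.

## 3 Finite-sample expansions

We first assume that

**A1** each $f_i''$ is positive and $\log f_i''$ is 1-Lipschitz,

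**A2** $\pi_{s,i}\ge q_i>0$ for all $s$ and $i$, where the $q_i$ are non-random.

A1 is the self-concordance condition of Bach (2010). It holds for linear, logistic and Poisson regression. Let $m_i=\max(v_i,|r_i|)$ and $g_*=\max_ig_{ii}$, and define
$$\Lambda=\max\Big\{\max_{i,j}\frac{m_i|g_{ij}|}{q_i},\ \max_j\sum_i\frac{m_i^2g_{ij}^2}{q_i}\Big\},\qquad B=\frac1t\sum_i\frac{m_i^2g_{ii}}{q_i},\qquad \kappa=\max_i\frac1{v_i}\int_{\mathbb R}f_i''.$$
Here $\Lambda\ge p$ measures the influence of one draw on one linear predictor, $B\ge2A_t$, and $\kappa\in[2,\infty]$.

**Proposition 1**
*There is an absolute constant $C$ with the following property. Assume A1 and A2, let $L\ge\max(1,\log t)$ and $t\ge C\Lambda L$, and put $\epsilon=\sqrt{\Lambda/t}+\Lambda L/t$. Then there are an event $\mathcal G$ of probability at least $1-Ce^{-L}$ and a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le C$ such that, on $\mathcal G$, the estimator $\hat\theta_t$ exists uniquely and*
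$$\max_j|x_j^T(\hat\theta_t-\theta_0)-u_j|\le1+\Xi g_*\epsilon^2B, \tag{2}$$
$$|\mathcal E_t-Q_t|\le\Gamma\,\Xi\,\epsilon B, \tag{3}$$
$$\Big|\sum_j\{f_j'(x_j^T\hat\theta_t)-f_j'(\eta_j)\}^2-\sum_jv_j^2u_j^2\Big|\le(\max_jv_j)\,\Gamma^2\,\Xi\,\epsilon B, \tag{4}$$
*where $\Gamma=\min\{\kappa,\exp(\Xi g_*\epsilon^2B)\}$.*

For a canonical link, the first sum in (4) is the squared error of the predicted means. The expectation of the second is the leading term in Proposition 3 of Imberg et al. (2020).

To isolate the role of the dimension, let $D_i(z)=f_i(\eta_i+z)-f_i(\eta_i)+r_iz$. Assume, for constants $K\ge1$ and $\gamma\in[1,\infty]$, that

**A3** $K^{-1}\le v_i\le K$, $|r_i|\le K$, $h_{ii}\le Kp/N$ and $q_i=1/(KN)$ for all $i$, and $\sum_ic_i\ge p/K$,

**A4** if $\gamma<\infty$, then $|D_i'|\le K(1+D_i)^{1-1/\gamma}$ for all $i$.

Lipschitz losses satisfy A4 with $\gamma=1$, and losses with bounded second derivative satisfy it with $\gamma=2$. Under A3, the identity $\sum_iv_ig_{ij}^2=g_{jj}$ and (1) give
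$$\Lambda\le K^6p,\qquad g_*\le K^2p/N,\qquad K^{-6}Np/t\le 2A_t\le B\le K^4Np/t. \tag{5}$$
Our main result is the following.

**Proposition 2**
*Fix $K$ and $\gamma$. Along any sequence of pools and adaptive sampling schemes satisfying A1–A4 with $t/t_\gamma\to\infty$, the estimator $\hat\theta_t$ exists uniquely with probability tending to one, and*
$$\mathcal E_t=Q_t+o_P(A_t). \tag{6}$$

No relation between $N$ and $t$ is required. Uniform sampling is included, so the result also applies to ordinary empirical risk minimisation. For logistic regression it can be strengthened to a statement about expectations.

**Corollary 1**
*Consider logistic regression under A2 and A3. Let $t\ge\max(3,Cp\log t)$ and $\epsilon_t=\sqrt{p/t}+p\log t/t$. Here $C$ and the implied constants depend only on $K$ and $\alpha$.*

*(a) For every adaptive scheme, the safeguarded estimator satisfies*
$$\mathrm E\,\ell_0(\bar\theta_t)-\ell_0(\theta_0)=\{1+O(\epsilon_t)\}A_t.$$

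*(b) For Algorithm 1,*
$$\mathrm E\,\ell_0(\bar\theta_t)-\ell_0(\theta_0)=\frac{1+O(\epsilon_t)}{2t}\sum_i\frac{c_i}{\pi_i(\theta_0)}.$$

Thus, once $t/(p\log p)$ is large, estimating the leverage scores costs nothing to first order.

## 4 Worst-case evaluation

### 4.1 Methods

For $\gamma=1$ we use logistic regression with one factor of $p$ levels. All $2p$ combinations of level and outcome are equally frequent.

For $\gamma>1$ we use $f_i(\eta)=b(\eta)-y_i\eta$. If $\gamma=\infty$, then $b=\exp$, which is Poisson regression. Otherwise $b$ is the twice continuously differentiable function with
$$b(\eta)=e^\eta\quad(\eta\le1),\qquad b''(\eta)=e\{1+(\eta-1)/\gamma\}^{\gamma-2}\quad(\eta>1).$$
Put $J=\lceil p^{1/(3\gamma)}\rceil$, so that $J=1$ for $\gamma=\infty$. The parameters are $\beta_1,\dots,\beta_{p-J},\zeta_1,\dots,\zeta_J$, and we write $\xi=(4t/p^2)\sum_l\zeta_l$. The pool contains

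- for each $j$, a *pair* of groups of $2t$ instances each, with linear predictors $\xi+\beta_j$ and $\xi-\beta_j$;
- for each $l$, an *anchor* group of $4t$ instances with linear predictor $\zeta_l$;
- for each $l$, a *guard* group of $2\lceil2p\log(2J)\rceil$ instances with linear predictor $-\zeta_l$.

In every group, half of the outcomes are 0 and half are 2.

In both constructions $\theta_0=0$ and $c_i=h_{ii}$. We sample with $\pi_{s,i}\propto\sqrt{c_i}$, which is both the minimiser of (1) and leverage sampling at $\theta_0$.

### 4.2 Results

**Proposition 3**
*Let $p\to\infty$. In both cases below, A1–A4 hold for large $p$ with $K$ depending only on $\gamma$, and (6) fails.*

*(a) If $\gamma=1$ and $t\le p\log p$, the probability that $\hat\theta_t$ exists uniquely tends to zero.*

*(b) If $1<\gamma\le\infty$ and $p\log^3p\le t=o(t_\gamma)$, then $\hat\theta_t$ exists uniquely with probability tending to one. Nevertheless, $\liminf\mathrm P(\mathcal E_t\ge C_pA_t)\ge1/4$ for some sequence $C_p\to\infty$.*

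In (b), small biases from the many pairs accumulate, as in the incidental parameter problem of Neyman and Scott (1948). They push $\sum_l\hat\zeta_l$ down by an amount of order $p^3/t^2$. A guard that the sample has missed offers no resistance, and it incurs a large loss.

## 5 Conclusion

The criterion behind optimal sampling remains valid under adaptive sampling, and at sample sizes well below $p^2$. How far below is decided by the growth of the loss away from the optimum, which the criterion itself does not involve.

Our class of losses is narrower than the twice differentiable losses of Imberg et al. (2020). The thresholds are worst-case statements under A3 for the weighted loss minimiser, and we have not optimised their dependence on $K$. For the squared error of the predictions, Proposition 1 gives the same sufficient sample sizes when $\gamma=1$ and $\gamma=\infty$. We leave its exact threshold for intermediate $\gamma$ open.

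## Appendix

We use four published inequalities.

- **Contraction** (Ledoux and Talagrand, 1991, Section 4.2). For independent random signs $\varepsilon_s$ and $a$-Lipschitz functions $\varphi_s$, we have $\mathrm E\sup_z\sum_s\varepsilon_s\varphi_s(z_s)\le a\,\mathrm E\sup_z\sum_s\varepsilon_sz_s$.
- **Dual Sudakov** (ibid., Section 3.3). Let $\|\cdot\|_\circ$ be a norm on a Euclidean space with standard Gaussian vector $\mathsf g$. A Euclidean ball of radius $\rho$ can be covered by at most $\exp\{C\rho^2(\mathrm E\|\mathsf g\|_\circ)^2/h^2\}$ sets of $\|\cdot\|_\circ$-diameter at most $h$.
- **Bousquet (2002).** Let $Z$ be the supremum of a centred i.i.d. empirical sum. If its terms are bounded in absolute value by $b$ and each sum has variance at most $V$, then $\mathrm P(Z\ge\mathrm EZ+\sqrt{2x(V+2b\,\mathrm EZ)}+bx/3)\le e^{-x}$.
- **Matrix Freedman** (Tropp, 2011). Suppose a symmetric $p\times p$ martingale starts at zero, has increments $\preceq bI$ and has predictable quadratic variation $\preceq VI$. Its largest eigenvalue exceeds $x$ with probability at most $p\exp\{-x^2/(2V+2bx/3)\}$.

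### A Proof of Proposition 1

#### A.1 Notation

Put
$$\delta=\Lambda/t,\qquad\delta_i=m_ig_{ii}/(tq_i),\qquad\sigma=4\sqrt{\delta L},\qquad a=2^{13}\epsilon.$$
Then $\delta_i\le\delta$ and $\sum_iv_i\delta_i^2\le\delta B$. By choosing the constant in the hypothesis large, we may take $\delta L$, $\sigma$, $a$ and $1/t$ smaller than any absolute constant.

Products of vectors are coordinatewise. Let $\mathcal V$ be the column space of $X$, let $G=(g_{ij})$, and let $\langle y,z\rangle=\sum_iv_iy_iz_i$, with norm $\|\cdot\|$. For $z\in\mathcal V$ and $y\in\mathbb R^N$,
$$G(vz)=z,\qquad\langle Gy,z\rangle=y^Tz,\qquad\|Gy\|^2=y^TGy,\qquad Gr=0.$$

The Huber function $\phi_h(z)$ equals $z^2/2$ for $|z|\le h$ and $h|z|-h^2/2$ otherwise. Put $\Phi_h(z)=\sum_iv_i\phi_h(z_i)$ and $\hat\Phi_h(z)=\sum_iw_iv_i\phi_h(z_i)$. We have $\phi_a\le\phi_1\le\phi_a/a$. Fenchel's inequality gives, for real $y,z$ and $\lambda>0$,
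$$|yz|\le\lambda\phi_h(z)+y^2/(2\lambda)+(|y|-\lambda h)_+|z|. \tag{7}$$

#### A.2 Lemmas

**Lemma 1** *For $z\in\mathcal V$, $\phi_h(z_j)\le\max_i|g_{ij}|\,\Phi_h(z)$. Moreover, there are non-random $\omega_j\ge0$ with $\sum_j\omega_j\le2t$ such that $v_j|z_j|\le\omega_j\{\Phi_a(z)+a^2B\}$ for all $z\in\mathcal V$.*

*Proof.* Write $z=z'+z''$, where $z'$ is $z$ clipped to $[-h,h]$. Then $\Phi_h(z)=\|z'\|^2/2+h\sum_iv_i|z_i''|$. From $z=G(vz)$,
$$|z_j|\le\sqrt{g_{jj}}\,\|z'\|+\max_i|g_{ij}|\sum_iv_i|z_i''|.$$
The first claim follows from $\phi_h(x+y)\le x^2/2+h|y|$. For the second, take $h=a$ and use $\|z'\|\le(\Phi_a(z)+a^2B)/(a\sqrt B)$. This gives $\omega_j=(v_j\sqrt{g_{jj}/B}+\Lambda q_j)/a$. By Cauchy–Schwarz, $\sum_j\omega_j\le(\sqrt t+\Lambda)/a\le2t$. ∎

Let $W_1',\dots,W_t'$ be i.i.d. vectors, equal to $1/q_i$ times the $i$th unit vector with probability $q_i$, and zero otherwise. We call these the thinned weights.

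**Lemma 2** *If $F$ is convex in each of its $t$ nonnegative vector arguments separately, then $\mathrm EF(W_1,\dots,W_t)\le\mathrm EF(W_1',\dots,W_t')$.*

*Proof.* Using independent auxiliary randomness, keep draw $s$ with probability $q_{I_s}/\pi_{s,I_s}$, and give a kept draw weight $1/q_{I_s}$. Given the past, instance $i$ is drawn and kept with probability $q_i$. The new weights are therefore distributed as $W'$. Given the whole original run, they are independent with means $W_s$. Apply Jensen's inequality one argument at a time. ∎

For $\mathcal J\subset\{1,\dots,t\}$ let $T_{\mathcal J}y=t^{-1}\sum_{s\in\mathcal J}G((W_s-1)y)$, so that $u=T_{\{1,\dots,t\}}r$. Note that $|u_j|\le\Lambda$, and that $|(T_{\{s\}}r)_i|\le\delta_i$ when $I_s=i$. Put $\chi(x)=e^{2|x|}1\{|x|>1/8\}$.

**Lemma 3** *For the original and for the thinned weights, and for non-random $y$ with $|y_i|\le m_i$,*
$$\mathrm E(|(T_{\mathcal J}y)_j|-\sigma)_+\le2e^{-4L}, \tag{8}$$
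$$\sum_jv_j\,\mathrm E\big[|(T_{\mathcal J}r)_j|^ke^{2|(T_{\mathcal J}r)_j|}\big]\le C\delta^{k/2-1}B\qquad(k=2,3,4). \tag{9}$$
*For the original weights,*
$$\mathrm E[(1+w_i)\chi(u_i)]\le8e^{-4L},\qquad\mathrm E\sum_iw_iv_i(u_i^4+\delta_i^2)\le C\delta B. \tag{10}$$

*Proof.* The variable $Z=(T_{\mathcal J}y)_j$ is a sum of martingale differences bounded by $2\delta$. Its predictable variance is at most $\varsigma_j^2=t^{-1}\sum_ig_{ji}^2y_i^2/q_i\le\delta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathrm Ee^{\lambda Z}\le e^{\lambda^2\varsigma_j^2}$ for $|\lambda|\le1/(2\delta)$.

With $\lambda_0=\sigma/(2\delta)\ge2$, this gives $\mathrm Ee^{\lambda_0(|Z|-\sigma)}\le2e^{-4L}$, and hence (8). With $\lambda=\pm\delta^{-1/2}$, it gives
$$\mathrm E|Z|^ke^{2|Z|}\le C\delta^{k/2}\,\mathrm E\{\cosh(Z/\sqrt\delta)-1\}\le C\delta^{k/2-1}\varsigma_j^2 .$$
For $y=r$ we have $\sum_jv_j\varsigma_j^2\le B$, which proves (9).

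Let $u^{(s)}=u-T_{\{s\}}r$, and let $u'^{(s)}$ be its thinned version. For convex nondecreasing $\psi\ge0$, Lemma 2 and independence give
$$\mathrm E[W_{s,i}\psi(|u_i|)]\le\mathrm E[W_{s,i}\psi(|u_i^{(s)}|+\delta_i)]\le\mathrm E\psi(|u_i'^{(s)}|+\delta_i).$$
Taking $\psi(x)=2e^{\lambda_0(x-\sigma-\delta)}\ge\chi(x)$ and $\psi(x)=x^4$ proves (10). ∎

**Lemma 4** *There is a random vector $U$ with $\mathrm E\|U\|^2\le C\delta B$ and $\mathrm E(|U_j|-5\sigma^2)_+\le C\Lambda e^{-4L}$ such that, for all $z\in\mathcal V$,*
$$\Big|\sum_i(w_i-1)v_iu_iz_i\Big|\le\sum_iw_iv_i\delta_i|z_i|+|\langle U,z\rangle|.$$

*Proof.* Expand $(w-1)u=t^{-1}\sum_{s,s'}(W_s-1)T_{\{s'\}}r$. The terms with $s=s'$ sum to $-u/t$ plus a vector whose $i$th coordinate is at most $w_i\delta_i$ in absolute value. The other terms contribute $\langle U^0,z\rangle$, where
$$U^0=\sum_{s\ne s'}T_{\{s\}}(v\,T_{\{s'\}}r)=4\cdot2^{-t}\sum_{\mathcal J}T_{\mathcal J}(v\,T_{\mathcal J^c}r).$$
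This is the usual decoupling identity (de la Peña and Giné, 1999). Take $U=U^0-u/t$. We have $|u_j|/t\le\sigma^2$ and $\mathrm E\|u/t\|^2\le\delta B$, so it remains to treat $U^0$.

The vector $U^0$ is affine in each $W_s$. By Lemma 2 and convexity, it suffices to bound $4T_{\mathcal J}(vy)$ for thinned weights and fixed $\mathcal J$, where $y=T_{\mathcal J^c}r$ is now independent of $T_{\mathcal J}$. First,
$$\mathrm E\|T_{\mathcal J}(vy)\|^2\le t^{-1}\mathrm E\sum_iv_i^2y_i^2g_{ii}/q_i\le\delta\,\mathrm E\|y\|^2\le\delta B.$$
Next write $y=y'+y''$, with $y'$ clipped to $[-\sigma,\sigma]$. Applying (8) conditionally to $vy'/\sigma$ gives $\mathrm E(|(T_{\mathcal J}(vy'))_j|-\sigma^2)_+\le2e^{-4L}$. Also by (8),
$$\mathrm E|(T_{\mathcal J}(vy''))_j|\le2\sum_i|g_{ji}|v_i\,\mathrm E|y_i''|\le4\Lambda e^{-4L}.\qquad∎$$

The next proof adapts the contraction argument for $\ell_1$ embeddings; see Cohen and Peng (2015).

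**Lemma 5** *Fix $\tau\ge2^{10}a^2B$. With probability at least $1-e^{-2L}$, every $z\in\mathcal V$ with $\Phi_a(z)=\tau$ satisfies $\hat\Phi_a(z)\ge\tau/2$.*

*Proof.* Let $Z$ be the supremum of $\{\Phi_a(z)-\hat\Phi_a(z)\}/\tau$ over $z\in\mathcal V$ with $\Phi_a(z)\le\tau$, and let $Z'$ be its thinned version. Symmetrisation and contraction give
$$\tau\,\mathrm EZ'\le2\,\mathrm E\sup_z\langle aS,z\rangle,\qquad S=t^{-1}\sum_s\varepsilon_sG(W_s'v).$$
Here $\mathrm E\|S\|^2\le B$, and the proof of (8) applies to $S_j$. By (7) with $h=a$ and $\lambda=1/64$, and by Lemma 1,
$$\langle aS,z\rangle\le\tau/64+32a^2\|S\|^2+2\tau\sum_j\omega_j(|S_j|-\sigma)_+ .$$
Hence $\mathrm EZ'\le1/32+1/16+16te^{-4L}\le1/8$.

Lemma 1 also gives $v_i\phi_a(z_i)/q_i\le\Lambda\tau$. Bousquet's inequality thus applies with $b=V=\delta$, and yields $\mathrm P(Z'\ge1/4+6\delta x)\le e^{-x}$. Since $Z$ is convex in the weights, Lemma 2 gives
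$$\mathrm P(Z\ge1/2)\le8\,\mathrm E(Z'-3/8)_+\le48\delta e^{-1/(48\delta)}\le e^{-2L}.\qquad∎$$

#### A.3 Completion of the proof

*Step 1: a lower bound on the weighted loss.* For $z\in\mathcal V$, let $F(z)$ be the weighted loss at the linear predictor $\eta+u+z$ minus its value at $\eta+u$. Put $\Delta_i=D_i(u_i+z_i)-D_i(u_i)-D_i'(u_i)z_i\ge0$. Since $\sum_iw_ir_iz_i=\langle u,z\rangle$,
$$F(z)=\sum_iw_i\big[\Delta_i+\{D_i'(u_i)-v_iu_i\}z_i\big]+\sum_i(w_i-1)v_iu_iz_i .$$
By A1, $e^{-|x|}\le D_i''(x)/v_i\le e^{|x|}$, and so $|D_i'(x)-v_ix|\le v_i(e^{|x|}-1-|x|)$. We claim that
$$\Delta_i+\{D_i'(u_i)-v_iu_i\}z_i-v_i\delta_i|z_i|\ge\tfrac14\Delta_i+v_i\big\{\tfrac18\phi_1(z_i)-16(u_i^4+\delta_i^2)-\chi(u_i)|z_i|\big\}.$$
If $|u_i|\le1/8$, then $\Delta_i\ge v_i\phi_1(z_i)/4$ and $|D_i'(u_i)-v_iu_i|\le v_iu_i^2$. The claim follows from (7) with $h=1$ and $\lambda=1/32$, applied to $u_i^2|z_i|$ and to $\delta_i|z_i|$. If $|u_i|>1/8$, it follows from $\phi_1(z_i)/8+\delta_i|z_i|\le|z_i|$.

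Now use Lemma 4, and bound $\langle U,z\rangle$ by (7) with $h=a$ and $\lambda=1/64$. As $5\sigma^2\le a/64$, Lemma 1 gives
$$F(z)\ge\tfrac14\sum_iw_i\Delta_i+\tfrac18\hat\Phi_1(z)-\tfrac1{64}\Phi_a(z)-\rho\{\Phi_a(z)+a^2B\}-\Xi_0, \tag{11}$$
where
$$\rho=\sum_i\omega_i\{(1+w_i)\chi(u_i)+(|U_i|-5\sigma^2)_+\},\qquad\Xi_0=16\sum_iw_iv_i(u_i^4+\delta_i^2)+32\|U\|^2.$$
Lemmas 3 and 4 give $\mathrm E\rho\le Ce^{-2L}$ and $\mathrm E\,\Xi_0\le C\delta B$.

*Step 2: localisation.* Let $\tau$ be the smallest number $2^ka^2B$, with integer $k\ge10$, that is at least $64\Xi_0$. Then $\mathrm E\tau\le C\epsilon^2B$. Let $\mathcal G$ be the event that

- $\rho\le1/128$ and $\tau\le2^{10}e^La^2B$;
- the conclusion of Lemma 5 holds at each of the at most $2L+1$ possible values of $\tau$ in this range;
- $\hat H:=\sum_iw_iv_ix_ix_i^T\succeq H/2$.

The matrix Freedman inequality applies to $I-H^{-1/2}\hat HH^{-1/2}$ with $b=1/t$ and $V=\delta$. The last condition therefore fails with probability at most $pe^{-1/(10\delta)}$. With Markov's inequality and Lemma 5, we get $\mathrm P(\mathcal G^c)\le Ce^{-L}$.

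On $\mathcal G$ the function $F$ is strictly convex, and $F(0)=0$. When $\Phi_a(z)\le\tau$, the negative terms in (11) total at most $3\tau/64$. When $\Phi_a(z)=\tau$, it follows that $F(z)\ge\tau/16-3\tau/64>0$. Hence $F$ has a unique minimiser, which from now on we denote by $z$. It satisfies $X(\hat\theta_t-\theta_0)=u+z$ and, since $F(z)\le0$,
$$\Phi_a(z)\le\tau,\qquad\hat\Phi_1(z)\le\tau/2,\qquad\sum_iw_i\Delta_i\le\tau. \tag{12}$$
With $z_*=\max_i|z_i|$,
$$z_*^2\le g_*\|z\|^2\le2g_*\sum_iw_iv_iz_i^2\le4g_*\max(1,z_*)\hat\Phi_1(z).$$
Therefore $z_*\le1+2g_*\tau$.

*Step 3: the loss on the pool.* We have $\mathcal E_t=\sum_iD_i(u_i+z_i)$. Put $\Gamma_i=\min(\kappa,e^{|z_i|})$. For $|x|\le|z_i|$, A1 and the definition of $\kappa$ give
$$|D_i'(u_i+x)-D_i'(u_i)|\le2\Gamma_iv_ie^{|u_i|}\min(|x|,1).$$
In particular $\Delta_i\le2\Gamma_iv_ie^{|u_i|}\phi_1(z_i)$. If $|u_i|\le1/8$, then (7) gives $|u_iz_i|\le\phi_a(z_i)/a+au_i^2/2$. Combining these with the bound on $|D_i'(x)-v_ix|$ from Step 1, we obtain
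$$|D_i(u_i+z_i)-\tfrac12v_iu_i^2|\le C\Gamma_iv_i\Theta_i,\qquad|D_i'(u_i+z_i)^2-v_i^2u_i^2|\le C\Gamma_i^2v_i^2\Theta_i, \tag{13}$$
where $\Theta_i=|u_i|^3e^{2|u_i|}+au_i^2+\phi_a(z_i)/a+\chi(u_i)|z_i|$. On $\mathcal G$, Lemma 1 and (12) give
$$\sum_iv_i\Theta_i\le\Xi_1:=\sum_iv_i|u_i|^3e^{2|u_i|}+a\|u\|^2+2\tau/a.$$
By (9), $\mathrm E\,\Xi_1\le C\epsilon B$. Taking $\Xi$ to be a large absolute multiple of $\Xi_1/(\epsilon B)$ proves (2)–(4). ∎

### B Proof of Proposition 2

Constants now depend on $K$ and $\gamma$. Put $M=p^3/t^2$ and $\bar g=K^2p/N$.

#### B.1 The cases $\gamma=1$ and $\gamma=\infty$

Take $L=\log t$ in Proposition 1 and recall (5). If $\gamma=1$, then $\kappa\le2K^2$ and $\epsilon\to0$, so (6) follows.

For any $\gamma$, suppose that $t\to\infty$ and $M=o(\log t)$. Then eventually $p\le t^{0.7}$, so $\epsilon\le C\sqrt{p/t}\le Ct^{-0.15}$ and $g_*\epsilon^2B\le CM$. Hence $\Gamma=t^{o_P(1)}$, and (6) follows again. This covers $\gamma=\infty$.

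#### B.2 A level set inequality

The remaining case needs a bound on how many badly predicted instances the sample can miss. The iterated covering below goes back to Bourgain et al. (1989). Lipschitz roots of a loss are used similarly by Srebro et al. (2010) and Jambulapati et al. (2024).

**Lemma 6** *Assume A2 and A3, and let $t\ge\max(p,4)$. Fix $R,h>0$ and 1-Lipschitz functions $\Psi_i$ with $\Psi_i(0)=0$. With probability at least $1-1/t$, every $z$ in $\mathcal Z=\{z\in\mathcal V:\bar g\,\Phi_1(z)\le R\}$ satisfies*
$$\#\{i:\Psi_i(z_i)>3h\}\le2\sum_iw_i1\{\Psi_i(z_i)>h\}+C\,\frac{N\log t}{t}\,\frac{R}{\phi_1(h)}.$$

*Proof.* By Lemma 1, $|z_i|\le h^*$ on $\mathcal Z$, where $\phi_1(h^*)=R$. We may therefore assume $h<h^*$.

For a set $S$ of at most $2t$ indices and $k=\lceil\log_2t\rceil$, let
$$\|z\|_\circ=\max\Big\{\max_{i\in S}|z_i|,\ \Big(N^{-1}\sum_i|z_i|^k\Big)^{1/k}\Big\}.$$
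The coordinates of a standard Gaussian vector in $(\mathcal V,\|\cdot\|)$ have variances $g_{ii}\le\bar g$. Thus $(\mathrm E\|\mathsf g\|_\circ)^2\le C\bar g\log t$.

Let $h'<2h^*$, and let $y$ be a difference of two points of $\mathcal Z$ with $\|y\|_\circ\le2h'$. By convexity, $\bar g\,\Phi_1(y)\le4\bar g\,\Phi_1(y/2)\le4R$. Coordinates with $|y_i|\le4h'$ satisfy $y_i^2\le16h'^2\phi_1(y_i)/\phi_1(h')$. The squares of the other coordinates sum to at most $16h'^2N2^{-k}$. Since $2^k\ge p$ and $\phi_1(h')\le4R$,
$$\bar g\|y\|^2\le Ch'^2R/\phi_1(h').$$
By dual Sudakov, a subset of $\mathcal Z$ of $\|\cdot\|_\circ$-diameter at most $2h'$ splits into at most $\exp\{CR\log t/\phi_1(h')\}$ sets of diameter at most $h'$. Apply this at the scales $h'=2^jh<2h^*$, from the largest down, and use $\phi_1(2h')\ge2\phi_1(h')$. This splits $\mathcal Z$ into at most $\mathcal N=\exp\{CR\log t/\phi_1(h)\}$ cells of diameter at most $h$.

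Let $Z$ be the supremum over $\mathcal Z$ of the count minus twice the weighted sum in the lemma, and put $\lambda=t/(4KN)$. To bound $\mathrm Ee^{\lambda Z}$, we may pass to thinned weights $W'$ by Lemma 2. By Jensen's inequality, we may then replace the count by its weighted estimate from an independent copy $W''$.

Swap $W_s'$ and $W_s''$ at random, independently for each $s$. This preserves their joint law and the set $S$ of indices drawn. If $z$ and $z^0$ lie in the same cell and $i\in S$, then
$$1\{\Psi_i(z_i)>3h\}\le1\{\Psi_i(z_i^0)>2h\}\le1\{\Psi_i(z_i)>h\}.$$
After averaging over the swaps, each cell therefore contributes at most a product of factors $(e^{x-2x'}+e^{x'-2x})/2$ with $x,x'\in[0,1/4]$. Each factor is convex in $(x,x')$ and at most one at the four corners. Hence $\mathrm Ee^{\lambda Z}\le\mathcal N$, and Markov's inequality completes the proof. ∎

#### B.3 The case $1<\gamma<\infty$

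By B.1 and passing to subsequences, we may assume $t_\gamma\le t\le p^{3/2}$. Then $M\ge1$ and $p\le t^{1-c}$ for some $c>0$. Apply Appendix A with $L=2\gamma\log t$. We have $a\asymp\epsilon\asymp\sqrt{p/t}$, $\tau=O_P(\epsilon^2B)$ and $\bar g\tau=O_P(M)$.

Let $R$ be the smallest power of two that is at least $\max\{1,\bar g\,\Phi_1(z)\}$. Since $\Phi_1(z)\le\tau/a$, we have $R\le t^2$ with probability tending to one. By Lemma 1, $z_*\le R+1$. By A4, the functions
$$\Psi_i=\{(1+D_i)^{1/\gamma}-1\}/K$$
are 1-Lipschitz. Apply Lemma 6 to these functions and to the absolute value, for all powers of two in $[1,t^2]$ as radii and all powers of three $h\in[a/9,t^2]$. The total failure probability is $O(\log^2t/t)$.

We first bound $R$. Group the coordinates with $|z_i|>a$ according to $3h<|z_i|\le9h$. Multiplying the inequality of Lemma 6 by $\phi_1(9h)\le81\phi_1(h)$ and summing over $h$ gives
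$$\Phi_1(z)\le\Phi_a(z)+C\hat\Phi_1(z)+CRN\log^2t/t.$$
Multiply by $\bar g$ and use (12) and $p\log^2t/t\to0$. We obtain $R\le C(1+\bar g\tau)=O_P(M)$.

Now split $\mathcal E_t-Q_t=\sum_i\{D_i(u_i+z_i)-v_iu_i^2/2\}$ into three parts.

*(i) Indices with $|u_i|>1/8$.* Since $\Psi_i(x)\le|x|$, their contribution is at most $Ct^{2\gamma}\sum_i(1+w_i)\chi(u_i)$. The same bound holds for their contribution to $\sum_iw_i\Psi_i(z_i)^\gamma$. By (10), it is $o_P(\epsilon B)$.

*(ii) Other indices with $|z_i|\le1$.* Here $\Gamma_i\le e$, so (13) bounds their contribution by $O_P(\epsilon B)$.

*(iii) Indices with $|u_i|\le1/8$ and $|z_i|>1$.* There are at most $C\Phi_1(z)\le C\tau/a=O_P(\epsilon B)$ of these, and each contributes at most $C\{1+\Psi_i(z_i)^\gamma\}$. For these indices $\Delta_i\ge v_i|z_i|/8$, so
$$\Psi_i(z_i)^\gamma\le C\{1+D_i(u_i+z_i)\}\le C\Delta_i.$$
With (12) and part (i), this gives $\sum_iw_i\Psi_i(z_i)^\gamma1\{\Psi_i(z_i)>1\}=O_P(\epsilon B)$. Multiply the inequality of Lemma 6 by $(9h)^\gamma$ and sum over the powers of three in $[1,R]$. Since $\gamma>1$, we have $\sum_hh^{\gamma-1}\le CR^{\gamma-1}$. Therefore
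$$\sum_i\Psi_i(z_i)^\gamma1\{\Psi_i(z_i)>3\}\le O_P(\epsilon B)+CR^\gamma N\log t/t.$$

Adding the three parts and dividing by $A_t\asymp Np/t$,
$$\frac{|\mathcal E_t-Q_t|}{A_t}=O_P\Big(\sqrt{p/t}+\frac{M^\gamma\log p}{p}\Big)=O_P\Big(\sqrt{p/t}+(t_\gamma/t)^{2\gamma}\Big).\qquad∎$$

### C Proof of Proposition 3

(a) Here $v_i=1/4$, $|r_i|=1/2$ and $h_{ii}=p/N$, and sampling is uniform, so A1–A4 hold. A unique minimiser exists only if all $2p$ combinations are drawn. By the coupon collector theorem, this takes $\{2+o_P(1)\}p\log p$ draws.

(b) *The assumptions.* A1 and A4 follow from the definition of $b$, and $v_i=|r_i|=1$. Let $n_g$ be the size of a guard and put $\omega=4t/p^2$. The Hessian $H$ is block diagonal, with blocks
$$4tI_{p-J}\qquad\text{and}\qquad(4t+n_g)I_J+4t(p-J)\omega^2\mathbf 1\mathbf 1^T.$$
Hence $h_{ii}=\{1+O(\nu)\}/(4t)$ and $\pi_{s,i}=\{1+O(\nu)\}/(4tp)$, where $\nu=t^2/p^3+p\log(2J)/t$. The range of $t$ ensures that $\nu\log(2J)\to0$. So A2 and A3 hold, and Proposition 1 gives existence and uniqueness.

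*The sample.* A draw hits a given guard with probability $\{\log(2J)+o(1)\}/t$. The number $Z$ of unsampled guards thus has $\mathrm EZ\to1/2$ and $\mathrm EZ(Z-1)\le(\mathrm EZ)^2$. Consequently
$$\mathrm P(Z=1)\ge\mathrm EZ-\mathrm EZ(Z-1)\ge1/4-o(1).$$

Denote the number of draws and the sum of the drawn outcomes by $(n_{j\pm},Y_{j\pm})$ in the two groups of pair $j$, by $(n_l^a,Y_l^a)$ in anchor $l$, and by $(n_l^g,Y_l^g)$ in guard $l$. Since $t/p\ge\log^3p$, Chernoff bounds show that with probability tending to one, uniformly in $j$ and $l$,
$$n_{j\pm},Y_{j\pm}\sim t/(2p),\qquad n_l^a,Y_l^a\sim t/p,\qquad n_l^g\le t/p.$$

*The pairs.* Let $P(\xi)$ be the unweighted loss of the draws from the pairs, minimised over $\beta$. It is convex and differentiable. For the Poisson loss, the fitted totals $\mu_{j\pm}$ satisfy $\mu_{j+}-\mu_{j-}=Y_{j+}-Y_{j-}$ and $\mu_{j+}\mu_{j-}=n_{j+}n_{j-}e^{2\xi}$. When $|\xi|\le1/2$, the fitted linear predictors are $\xi+o(1)<1$, so the same solution applies to $b$. For such $\xi$,
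$$P'(\xi)=\sum_j\{R_j(\xi)-Y_{j+}-Y_{j-}\},\qquad R_j(\xi)=\sqrt{(Y_{j+}-Y_{j-})^2+4n_{j+}n_{j-}e^{2\xi}}.$$

Condition on the totals $n_j=n_{j+}+n_{j-}$, which makes the pairs independent. Then $S=n_{j+}-n_{j-}$ and $S'=Y_{j+}-Y_{j-}-S$ are independent sums of $n_j$ random signs, and
$$R_j(0)-n_j=\frac{S'^2+2SS'}{R_j(0)+n_j}.$$
This has second moment at most 7. By the central limit theorem and uniform integrability, its mean tends to $1/2$ as $n_j\to\infty$. Also $\sum_j(Y_{j+}+Y_{j-}-n_j)=O_P(\sqrt t)=o_P(p)$. Hence $P'(0)=p/2+o_P(p)$, and $\sum_jR_j(0)\le2t$ with probability tending to one.

For $\xi\le0$ we have $R_j(\xi)\ge(1+\xi)R_j(0)$. At $\xi_0=-p/(16t)$ it follows that $P'(\xi_0)>p/3$ with probability tending to one.

*The estimator.* All pair instances have one sampling probability, and all other instances have another. The score equation for $\zeta_l$ is therefore
$$\varrho\,\omega P'(\hat\xi)+n_l^ab'(\hat\zeta_l)-Y_l^a=n_l^gb'(-\hat\zeta_l)-Y_l^g, \tag{14}$$
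where $\varrho\to1$ is the ratio of the two weights.

Suppose that exactly one guard, $l_0$, is unsampled. Equation (14) for $l_0$ gives $\varrho\,\omega P'(\hat\xi)<Y^a_{l_0}$, so $P'(\hat\xi)<\{1+o(1)\}p/4$. Thus $\hat\xi<\xi_0$, which means that $\sum_l\hat\zeta_l<-M/64$.

If $\gamma<\infty$, consider $l\ne l_0$ with $\hat\zeta_l<0$. Since $n_l^g\ge1$, equation (14) gives $b'(-\hat\zeta_l)\le Y^a_{l_0}+n_l^a+Y_l^g\le5t/p$. Hence
$$|\hat\zeta_l|\le C(t/p)^{1/(\gamma-1)}\le p^{1/(2\gamma)+o(1)}.$$
These coordinates total at most $p^{5/(6\gamma)+o(1)}=o(M)$. If $\gamma=\infty$, there are no such coordinates.

In both cases $-\hat\zeta_{l_0}\ge M/128$. The functions $D_i$ all equal one function $D\ge0$, and $A_t\asymp p^2$. The unsampled guard alone therefore gives
$$\mathcal E_t/A_t\ge c\,D(M/128)\log(2J)/p.$$
For $\gamma<\infty$ the right side is of order $(t_\gamma/t)^{2\gamma}\to\infty$. For $\gamma=\infty$ it diverges because $M/\log p\to\infty$. Since $Q_t=O_P(A_t)$, (6) fails. ∎

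### D Proof of Corollary 1

(a) Apply Proposition 1 with $L=5\log t$. Here $\kappa\le K$ and $|\eta_i|\le\log K$. On $\mathcal G$, (2) gives $\max_i|x_i^T\hat\theta_t|\le Ct(1+\Xi)$. So the event $\mathcal G'=\mathcal G\cap\{\bar\theta_t=\hat\theta_t\}$ fails with probability at most $Ct^{-2}$.

The excess loss of $\bar\theta_t$ is at most $N\log2$ on $\mathcal G\setminus\mathcal G'$ and at most $N(t^3+1)$ on $\mathcal G^c$. These events contribute $O(Nt^{-2})$ to its expectation. By (9), $\mathrm EQ_t^2\le CN\delta B\le CB^2$, so they contribute $O(B/t)$ to $\mathrm EQ_t$. On $\mathcal G'$, use (3) and (5).

(b) Put $z=X(\bar\theta_s-\theta_0)$, $v_i'=f_i''(x_i^T\bar\theta_s)$ and $\bar{\mathcal E}_s=\sum_iD_i(z_i)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column spaces of $\mathrm{diag}(\sqrt v)X$ and $\mathrm{diag}(\sqrt{v'})X$. Their row norms are the square roots of the leverage scores.

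With $S=\mathrm{diag}(\sqrt{v'/v})$ we have $(I-\Pi')S\Pi=0$. Since $v_i'/v_i\le K$, A1 gives $(1-S_{ii})^2\le C\min(z_i^2,1)\le CD_i(z_i)$. Therefore
$$\sum_i\Big(\sqrt{h_{ii}(\bar\theta_s)}-\sqrt{h_{ii}}\Big)^2\le\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')\Pi\|_F^2\le2\|(I-S)\Pi\|_F^2\le\frac{Cp}{N}\bar{\mathcal E}_s .$$
As $\sum_i\sqrt{h_{ii}}\ge\sqrt{Np/K}$, Cauchy–Schwarz gives $\|\pi(\bar\theta_s)-\pi(\theta_0)\|_1\le C\sqrt{\bar{\mathcal E}_s/N}$.

By (a), this distance has expectation $O(\sqrt{p/s})$ for $Cp\log t\le s\le t$, and it never exceeds 2. Its expectation averaged over $s<t$ is thus $O(\epsilon_t)$. Finally, $c_i\le Cp/N$ and $\pi_i(\theta)\ge\alpha/N$ give
$$\Big|\sum_i\frac{c_i}{\pi_i(\bar\theta_s)}-\sum_i\frac{c_i}{\pi_i(\theta_0)}\Big|\le CNp\,\|\pi(\bar\theta_s)-\pi(\theta_0)\|_1 .$$
Inserting this in (1) and using (a) and (5) proves the claim. ∎
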